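\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RN}{\mathbb{R}^{\mathbb{N}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A criterion for well-posedness of Bayesian inverse problems]{On a necessary and sufficient condition for well-posedness of Bayesian inverse problems with infinite dimensional Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

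\begin{abstract}
Consider a Bayesian inverse problem with any prior, any measurable forward map, and independent additive nondegenerate Gaussian noise. A data space is a separable Banach space that carries the noise and, up to a shift, the data, and in which the Cameron--Martin space of the noise is dense. The posterior is Hellinger continuous in some data space if and only if the shifted signal lies in the Cameron--Martin space and its distribution satisfies an entropy condition at large amplitudes. If only the entropy condition fails, then the posterior is discontinuous at every point of every data space. This happens for Gaussian priors with an inverse gamma variance factor when the signal covariance has polynomially decaying eigenvalues, and for directly observed Cauchy series priors with polynomially decaying scales. The existence of a suitable Hilbert data space is characterized as well. The change-point problem is well posed in a Banach data space but in no Hilbert one.
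\end{abstract}
\maketitle

\section{Introduction}

When a whole field is observed and the resolution increases, the data of an inverse problem become infinite dimensional. A stability estimate that is to survive the refinement must measure perturbations of the data in a norm in which the noise stays finite. For white noise, this excludes the norm in which the likelihood is written. Another norm has to be chosen, and the problem itself does not say which.

Following Stuart \cite{Stuart}, a Bayesian inverse problem is called well posed when the posterior, in the Hellinger distance, is a Lipschitz function of the data on bounded sets. Sufficient conditions are known for Gaussian, log-concave, and stable priors \cite{Stuart,DS,HN,Sullivan}; see also \cite{Sprungk}. With finite dimensional data and nondegenerate Gaussian noise, the posterior is continuous for every prior and every measurable forward map \cite{Latz}. Results for infinite dimensional data \cite{DS,Lasanen,Latz} fix the data space in advance and place assumptions on the forward map relative to that space. The same is true of robust nonlinear filtering \cite{CC}. When such assumptions fail, it remains open whether the problem is unstable or the norm was badly chosen.

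The choice can be avoided by keeping the data in the original Hilbert space and letting the noise be only finitely additive \cite{KK}. Kasanick\'y and Mandel \cite{KM} took this approach for a fully observed Gaussian state. They proved that, for commuting covariances, Bayes' formula makes sense for all data vectors exactly when the noise covariance is bounded away from zero. They also pointed out that these data vectors form a null set for the countably additive noise model, so that the almost sure results of \cite{APSS} say nothing about them. The gap goes both ways, since data drawn from that model are never among these vectors. What would connect the two theories is continuity of the posterior on a space containing both kinds of data.

In this paper, we determine when such a space exists. The prior and the forward map are arbitrary, and the noise is Gaussian with any injective covariance. The data space may be any separable Banach space that carries the noise and the suitably shifted data, and in which the Cameron--Martin space $\cH$ of the noise is dense. The answer depends only on the distribution of the noise-free signal $X$, measured in the norm $|\cdot|$ of $\cH$. We say that an $\cH$-valued signal satisfies the \emph{entropy condition} if, for every $\eps>0$ and all sufficiently large $r$, there is a finite set $F\subset\cH$ such that
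\begin{equation}
\#F\le e^{\eps r^{2}},\qquad
P\left(|X|\le r,\ \dist(X,F)>\eps r\right)\le e^{-r^{2}/\eps}.
\tag{E}\label{eq:E}
\end{equation}
This resembles the sieve conditions for posterior consistency \cite{BSW,GGV}, but here the noise level is fixed and the amplitude $r$ grows. Our results are the following.

\begin{enumerate}
\item Theorem \ref{thm:main}: The problem is well posed in some data space if and only if a deterministic shift of $X$ lies in $\cH$ and satisfies (\ref{eq:E}).

\item Theorem \ref{thm:nowhere}: If $X\in\cH$ and (\ref{eq:E}) fails, then every version of the posterior is discontinuous at every point of every data space. When the forward map into $\cH$ is continuous, this holds even for weak convergence.

\item Theorem \ref{thm:hilbert} and Example \ref{ex:change}: For $X\in\cH$, the data space can be a Hilbert space if and only if an explicit operator is 2-summing. This fails for a uniformly distributed change point, although (\ref{eq:E}) holds.

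\item Corollaries \ref{cor:bounded} and \ref{cor:logconcave}, and Theorem \ref{thm:gauss}: For $X\in\cH$, a suitable data space exists if $X$ is bounded or log-concave, or if the prior is Gaussian and the local Lipschitz constant of the forward map grows at most linearly. No higher power of growth is sufficient.

\item Theorems \ref{thm:hier} and \ref{thm:series}: The criterion is evaluated exactly for Gaussian scale mixtures and for signals with independent, polynomially tailed coordinates. With polynomially decaying eigenvalues or scales, the conjugate hierarchical Gaussian model and the Cauchy series model are well posed in no data space.
\end{enumerate}

Section \ref{sec:notation} fixes the setting, and Section \ref{sec:bayes} relates continuous posteriors to Bayes' formula. The criterion is proved in Section \ref{sec:banach} and its Hilbert space counterpart in Section \ref{sec:hilbert}. Particular priors are treated in Section \ref{sec:priors}.

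\section{Notation}\label{sec:notation}

Let $\cH=\ell^{2}\subset\RN$, with the norm $|\cdot|$, the standard basis $\{e_k\}$, and the projections $\Pi_n$ on the first $n$ coordinates. For any two sequences, $\ip{y}{x}$ is $\sum_k y_kx_k$ if the series converges, and zero otherwise. The noise $W=(W_k)$ consists of independent $\mathcal N(0,1)$ variables. Its distribution is $\gamma$, and that of $x+W$ is $\gamma_x$. The state $U$ is independent of $W$ and has a prior distribution $\mu$ on a Polish space $\cU$. Given a Borel map $G:\cU\to\RN$, the signal and the data are
\begin{equation}\label{eq:model}
X=G(U),\qquad Y=X+W,
\end{equation}
with distributions $\nu$ and $P_Y$. We write $X\in\cH$ when this holds a.s., and we then change $G$ on a null set so that it maps into $\cH$.

Observations in a separable Hilbert space $\mathcal K$ with noise $\mathcal N(0,\mathrm R)$, cylindrical or not, reduce to (\ref{eq:model}) whenever $\mathrm R$ is bounded and injective. Indeed, choose $v_k\in\mathcal K$ with dense span and $\ip{\mathrm Rv_k}{v_l}_{\mathcal K}=\delta_{kl}$, and use the coordinates $\ip{\cdot}{v_k}_{\mathcal K}$. Then $\cH$ corresponds to $\mathrm R^{1/2}(\mathcal K)$. In particular, $X\in\cH$ is automatic when $\mathrm R$ has positive lower bound.

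A \emph{data space} is a separable Banach space $(\cX,\|\cdot\|)$, continuously embedded in $\RN$, such that
\begin{enumerate}
\item $\cH$ is a dense subspace of $\cX$, and $W\in\cX$ a.s.;
\item $X\in m+\cX$ a.s. for some fixed $m\in\RN$.
\end{enumerate}
If $X\in\cH$, then $m+\cX=\cX$, and the data spaces are, up to an orthogonal change of coordinates, all abstract Wiener spaces over $\cH$ \cite{Gross}. The coordinates will not matter, because (\ref{eq:E}) is invariant under bounded invertible linear maps of $\cH$.

A \emph{version of the posterior} is a regular conditional distribution $y\mapsto\pi^y$ of $U$ given $Y=y$. The problem is \emph{well posed in $\cX$} if some version is Lipschitz on every bounded subset of $m+\cX$ with respect to the Hellinger distance
\[
d(\pi,\pi')=\Big(\int\big(\sqrt{d\pi}-\sqrt{d\pi'}\,\big)^2\Big)^{1/2}.
\]
Unless stated otherwise, continuity refers to this distance or, equivalently, to total variation. The letters $c$ and $C$ denote positive constants, which may change from line to line.

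We will use the following standard facts \cite{Bogachev,LT}.
\begin{enumerate}
\item[(G1)] If $x\in\cH$, then $d\gamma_x/d\gamma(y)=\exp(\ip{y}{x}-|x|^2/2)$, with the series convergent $\gamma$-a.e. If $x-x'\notin\cH$, then $\gamma_x$ and $\gamma_{x'}$ are mutually singular.

\item[(G2)] Let a separable Banach space $\mathcal B$ be continuously embedded in a separable Fr\'echet space, and let $b_k\in\mathcal B$. Suppose that $\sum_kW_kb_k$ converges a.s. in the larger space and its sum lies a.s. in $\mathcal B$. Then the series converges in $\mathcal B$, a.s. and in mean square, and the support of the sum is the closed span of $\{b_k\}$. (The sum is a Gaussian vector in $\mathcal B$, it is square integrable by Fernique's theorem, and the partial sums are its conditional expectations.)

\item[(G3)] If $x_1,\dots,x_N\in\cH$, $|x_i|\le r$, and $|x_i-x_j|\ge\delta$ for $i\ne j$, then
\[
\E\max_i\ip{W}{x_i}\ge c_0\,\delta\sqrt{\log N},\qquad \Var\max_i\ip{W}{x_i}\le r^2,
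\]
with an absolute constant $c_0>0$. These are Sudakov's minoration and a case of the Gaussian Poincar\'e inequality.
\end{enumerate}
By (G2), in every data space $\Pi_nW\to W$ a.s., $\E\|W\|^2<\infty$, and each nonempty open set has positive $\gamma$-measure.

\section{Bayes' formula}\label{sec:bayes}

Suppose that $X\in\cH$, and put
\begin{equation}\label{eq:bayes}
Z(y)=\int_{\cH}e^{\ip{y}{x}-|x|^2/2}\,d\nu(x),\qquad
d\mu^y(u)=\frac{e^{\ip{y}{G(u)}-|G(u)|^2/2}}{Z(y)}\,d\mu(u),
\end{equation}
where $\mu^y$ is defined when $Z(y)<\infty$. For $y\in\cH$, we have $0<Z(y)\le e^{|y|^2/2}$, and $\mu^y$ is the posterior of the finitely additive theory. On the other hand, (G1) gives $dP_Y=Z\,d\gamma$. Thus $P_Y$ and $\gamma$ are equivalent, and every version satisfies $\pi^y=\mu^y$ for $\gamma$-a.e. $y$. By Fubini's theorem, for $\gamma$-a.e. $y$, the series $\ip{y}{G(u)}$ converges for $\mu$-a.e. $u$.

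Continuity forces us into this situation, and it makes the two posteriors agree on the null set $\cH$.

\begin{theorem}\label{thm:coset}
Suppose that the posterior has a continuous version $\pi^y$ on $m+\cX$, where $\cX$ is a data space. Then $X-a\in\cH$ for some $a\in m+\cX$. If $X\in\cH$, then $\pi^h=\mu^h$ for every $h\in\cH$.
\end{theorem}

\begin{proof}
Let $\{y_i\}$ be dense in $m+\cX$ and $\lambda=\sum_i2^{-i}\pi^{y_i}$. By continuity, $\pi^y\ll\lambda$ for all $y$. Hence, the distribution of $(U,Y)$ has a density with respect to $\lambda\otimes P_Y$. Conditioning on $U$ shows that $\gamma_{G(u)}\ll P_Y$ for $\mu$-a.e. $u$.

A probability measure dominates at most countably many mutually singular probability measures. So, by (G1), $X$ lies a.s. in one of countably many distinct cosets $a_i+\cH$, each of positive probability, with $a_i\in m+\cX$. Choose disjoint Borel sets $B_i$ with $\gamma_{a_i}(B_i)=1$. The events $\{X\in a_i+\cH\}$ and $\{Y\in B_i\}$ agree a.s., and therefore
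\[
\pi^y\left(G\in a_1+\cH\right)=1
\]
for $\gamma_{a_1}$-a.e. $y$. Such $y$ are dense, so the equality holds for all $y$. Integration with respect to $P_Y$ gives $X-a_1\in\cH$.

Now let $X\in\cH$ and $h\in\cH$. For $\gamma$-a.e. $y$, we have $\pi^{h\pm y}=\mu^{h\pm y}$ and
\begin{equation}\label{eq:geom}
\sqrt{d\mu^{h+y}\,d\mu^{h-y}}=\frac{Z(h)}{\sqrt{Z(h+y)Z(h-y)}}\,d\mu^h .
\end{equation}
Let $y\to0$ in $\cX$ through such points. The left-hand side tends to $\pi^h$ in total variation, so $\pi^h$ is a multiple of $\mu^h$. Both are probability measures.
\end{proof}

The condition $X\in\cH$ is not sufficient, as the detection of a single mode shows.

\begin{example}\label{ex:mode}
Let $X=Ae_\kappa$, where $A\sim\mathcal N(0,1)$ and $\kappa$ are independent, and $P(\kappa=k)=q_k=6/(\pi k)^2$. For $y\in\cH$, the probability $\mu^y(\kappa=k)$ is proportional to $q_ke^{y_k^2/4}$. In any data space, $W_ke_k\to0$ a.s., while $|W_k|\ge\sqrt{\log k}$ infinitely often. Hence, $h_k=4\sqrt{\log k}\,e_k$ tends to zero along a subsequence. But
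\[
\mu^{h_k}(\kappa=k)=\frac{q_kk^4}{1-q_k+q_kk^4}\to1,\qquad \mu^0(\kappa=k)=q_k\to0 .
\]
By Theorem \ref{thm:coset}, no version of the posterior is continuous.
\end{example}

\section{Banach data spaces}\label{sec:banach}

To construct a data space when $X\in\cH$, we use the exponential Orlicz norm, as in the theory of nonparametric exponential families \cite{PS}. Recall that $\mu^0$ is proportional to $e^{-|G|^2/2}\mu$, and let
\begin{gather*}
\cM=\Big\{f:\int e^{t|f|}d\mu^0<\infty\text{ for all }t>0\Big\},\\
\|f\|_{\cM}=\inf\Big\{a>0:\int e^{|f|/a}d\mu^0\le2\Big\}.
\end{gather*}
The space $\cM$ is a separable Banach space, continuously embedded in $L^p(\mu^0)$ for each $p<\infty$ \cite{RR}. Since $|G|\in\cM$, the operator
\[
\mathrm L:\cH\to\cM,\qquad (\mathrm Ly)(u)=\ip{y}{G(u)},
\]
is bounded. The block construction in the next proof goes back to \cite{Gross}.

\begin{lemma}\label{lem:space}
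Let $X\in\cH$. Suppose that $q$ is a seminorm on $\cH$ such that $\|\mathrm Ly\|_{\cM}\le q(y)$ and
\[
\E\,q\big((\Pi_n-\Pi_l)W\big)^2\to0\quad\text{as }l,n\to\infty .
\]
Then the problem is well posed in some data space. If $q^2$ is a quadratic form, then this space can be chosen to be a Hilbert space.
\end{lemma}

\begin{proof}
Adding $\sum_k2^{-k}y_k^2$ to $q(y)^2$, we may assume that $q$ is a norm. Choose $0=n_0<n_1<\cdots$ so that the projections $\Delta_j=\Pi_{n_{j+1}}-\Pi_{n_j}$ satisfy $\E\,q(\Delta_jW)^2\le8^{-j}$ for $j\ge1$. Let $\cX$ consist of all sequences with
\[
\|y\|^2=\sum_{j=0}^\infty4^jq(\Delta_jy)^2<\infty .
\]
This is an $\ell^2$-sum of finite dimensional spaces. So it is a separable Banach space with continuous coordinates, the finite sequences are dense in it, and it is a Hilbert space if $q^2$ is quadratic. Also, $\E\|W\|^2<\infty$. If $h$ is a unit vector in the range of $\Delta_j$, then conditioning on $\ip{W}{h}$ and Jensen's inequality give $q(h)^2\le\E\,q(\Delta_jW)^2$. Hence, $\cH\subset\cX$, and $\cX$ is a data space.

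The operator $\mathrm L\Delta_j:\cX\to\cM$ has finite rank and norm at most $2^{-j}$. Thus $\sum_j\mathrm L\Delta_j$ is a compact extension of $\mathrm L$ to $\cX$, which we again denote by $\mathrm L$. Whenever the series $\ip{y}{G(u)}$ converges $\mu$-a.e., its sum is $\mathrm Ly$. Therefore,
\[
d\pi^y=\frac{e^{\mathrm Ly}\,d\mu^0}{\int e^{\mathrm Ly}\,d\mu^0},\qquad y\in\cX,
\]
is a version of the posterior.

The function $f\mapsto\int e^{2|f|}d\mu^0$ is locally bounded on $\cM$, because
\[
\Big(\int e^{2|f+g|}d\mu^0\Big)^2\le2\int e^{4|f|}d\mu^0\quad\text{if }\|g\|_{\cM}\le\tfrac14 .
\]
By compactness, it is bounded by some $K$ on the image under $\mathrm L$ of a given bounded subset of $\cX$. For $f=\mathrm Ly$ and $g=\mathrm Ly'$ in this image, H\"older's and Jensen's inequalities give, in the norms of $L^p(\mu^0)$,
\[
\|e^{f/2}-e^{g/2}\|_2\le\tfrac12(2K)^{1/4}\|f-g\|_4,\qquad \|e^{f/2}\|_2\ge K^{-1/4}.
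\]
Consequently,
\[
d(\pi^y,\pi^{y'})\le\frac{2\|e^{f/2}-e^{g/2}\|_2}{\|e^{f/2}\|_2}\le CK^{1/2}\|y-y'\| .\qedhere
\]
\end{proof}

We always have $Z(W)<\infty$ a.s. It turns out to be enough that Bayes' formula can still be normalized when the noise is amplified by an arbitrary factor.

\begin{theorem}\label{thm:suff}
If $X\in\cH$ and $Z(tW)<\infty$ a.s. for every $t>0$, then the problem is well posed in some data space.
\end{theorem}

\begin{proof}
Since $\sum_k\|\mathrm Le_k\|_2^2=\int|G|^2d\mu^0<\infty$, the series $\sum_kW_k\mathrm Le_k$ converges a.s. in $L^2(\mu^0)$. Its sum is the function $\xi=\ip{W}{G(\cdot)}$. By the assumption and the symmetry of $W$, almost surely
\[
\int e^{t|\xi|}d\mu^0\le\frac{Z(tW)+Z(-tW)}{Z(0)}<\infty\quad\text{for all }t\in\mathbb N .
\]
So $\xi\in\cM$ a.s., and, by (G2), the series converges in $\cM$ in mean square. Apply Lemma \ref{lem:space} with $q(y)=\|\mathrm Ly\|_{\cM}$.
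\end{proof}

Next, we translate this assumption into the geometry of the signal.

\begin{theorem}\label{thm:entropy}
Let $X\in\cH$. If (\ref{eq:E}) holds, then $Z(tW)<\infty$ a.s. for every $t>0$. If (\ref{eq:E}) fails, then $Z(tW)=\infty$ a.s. for every sufficiently large $t$.
\end{theorem}

\begin{proof}
Assume (\ref{eq:E}), fix $t>0$, and choose $\eps\in(0,1)$ so that
\[
4t\sqrt\eps+\frac{t^2\eps^2}{2}\le\frac1{16},\qquad \frac{t^2}{2}\le\frac1\eps .
\]
For large $r$, take $F$ from (\ref{eq:E}). Points of $F$ with norm larger than $2r$ may be discarded. The event
\[
\Omega_r=\left\{\ip{W}{f}\le4\sqrt\eps\,r^2\text{ for all }f\in F\right\}
\]
then fails with probability at most $e^{\eps r^2}e^{-2\eps r^2}=e^{-\eps r^2}$. Let $Z_r$ be the part of the integral $Z(tW)$ over the shell $r/2<|x|\le r$. If $x$ in the shell is within $\eps r$ of some $f\in F$, then
\[
\E\big(1_{\Omega_r}e^{t\ip{W}{x}}\big)\le e^{4t\sqrt\eps r^2}\,\E e^{t\ip{W}{x-f}}\le e^{r^2/16}.
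\]
The other points of the shell have $\nu$-measure at most $e^{-r^2/\eps}$, and they satisfy $\E e^{t\ip{W}{x}}\le e^{t^2r^2/2}$. Hence,
\[
\E\left(1_{\Omega_r}Z_r\right)\le e^{-r^2/8}\big(e^{r^2/16}+1\big).
\]
Sum over $r=2^j$ and use the Borel--Cantelli lemma. The part of $Z(tW)$ over any fixed ball has finite expectation, so $Z(tW)<\infty$ a.s.

Now assume that (\ref{eq:E}) fails. Then there are $\eps>0$ and arbitrarily large $r$ such that
\[
A_F=\left\{x:|x|\le r,\ \dist(x,F)>\eps r\right\}
\]
satisfies $\nu(A_F)>e^{-r^2/\eps}$ whenever $\#F\le e^{\eps r^2}$. For such $r$, let $N=\lceil e^{\eps r^2}\rceil$. Independently of $W$, draw $x_1,\dots,x_N$ successively, with $x_i$ distributed as $\nu$ conditioned on $A_{\{x_1,\dots,x_{i-1}\}}$. Here $A_\emptyset$ is the whole ball. These points have norm at most $r$ and mutual distances larger than $\eps r$, and the distribution of each is bounded by $e^{r^2/\eps}\nu$.

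Denote by $\E'$ the expectation over the points only, and put
\[
\Psi_r=\E'\max_i\ip{W}{x_i}.
\]
By Jensen's inequality and $N\le2e^{\eps r^2}$,
\begin{equation}\label{eq:lower}
Z(tW)\ge\frac{e^{-r^2/2-r^2/\eps}}{N}\,\E'\sum_{i=1}^Ne^{t\ip{W}{x_i}}
\ge\frac12\exp\Big(t\Psi_r-\Big(\frac12+\frac1\eps+\eps\Big)r^2\Big).
\end{equation}
Apply (G3) to each realization of the points and average. Since the variance is convex,
\[
\E\Psi_r\ge c_0\eps^{3/2}r^2,\qquad\Var\Psi_r\le r^2 .
\]
By Chebyshev's inequality, $\Psi_r\ge c_0\eps^{3/2}r^2/2$ with probability tending to one as $r\to\infty$ through the chosen values. If $tc_0\eps^{3/2}/2>1/2+1/\eps+\eps$, then the right-hand side of (\ref{eq:lower}) tends to infinity in probability. The left-hand side does not depend on $r$, so it is infinite a.s.
\end{proof}

The amplified noise has a distribution singular to that of the data. Nevertheless, it can be approximated by possible data in every data space.

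\begin{theorem}\label{thm:nowhere}
Suppose that $X\in\cH$ and (\ref{eq:E}) fails. Let $\cX$ be any data space and $\pi^y$ any version of the posterior. Then, for every nonempty open $O\subset\cX$ and all $\rho,\delta>0$,
\begin{equation}\label{eq:escape}
P_Y\left\{y\in O:\ \pi^y\left(|G|\le\rho\right)<\delta\right\}>0 .
\end{equation}
In particular, $\pi^y$ is discontinuous at every point of $\cX$. If $G:\cU\to\cH$ is continuous, then this holds also in the topology of weak convergence.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:entropy}, there is $t>1$ with $Z(tW)=\infty$ a.s. Put
\[
Y_n=W+(t-1)\Pi_nW .
\]
The distribution of $Y_n$ is equivalent to $\gamma$, hence to $P_Y$, so $\pi^{Y_n}=\mu^{Y_n}$ a.s. Almost surely, $Y_n\to tW$ in $\cX$ and $\ip{Y_n}{x}\to t\ip{W}{x}$ for $\nu$-a.e. $x$. Fatou's lemma gives $Z(Y_n)\to\infty$ a.s. On the other hand,
\[
\E\int_{|x|\le\rho}e^{\ip{Y_n}{x}-|x|^2/2}\,d\nu(x)\le e^{t^2\rho^2/2}.
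\]
Hence, $\pi^{Y_n}(|G|\le\rho)\to0$ in probability. Since
\[
\liminf_{n\to\infty}P(Y_n\in O)\ge P(tW\in O)>0,
\]
we obtain (\ref{eq:escape}).

Given $y_0\in\cX$, choose $\rho$ with $\pi^{y_0}(|G|<\rho)>1/2$. By (\ref{eq:escape}), there are $y_i\to y_0$ with $\pi^{y_i}(|G|<\rho)\to0$. This excludes convergence to $\pi^{y_0}$ in total variation. It also excludes weak convergence when the set $\{|G|<\rho\}$ is open.
\end{proof}

We can now state the criterion, with no assumption on the prior or on $G$.

\begin{theorem}\label{thm:main}
For the problem (\ref{eq:model}), the following are equivalent.
\begin{enumerate}
\item[(i)] The problem is well posed in some data space.
\item[(ii)] The posterior has a continuous version in some data space.
\item[(iii)] For some $m\in\RN$, $X-m\in\cH$, and the function $Z$ of the signal $X-m$ satisfies $Z(tW)<\infty$ a.s. for every $t>0$.
\item[(iv)] For some $m\in\RN$, $X-m\in\cH$, and $X-m$ satisfies (\ref{eq:E}).
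\end{enumerate}
If $X\in\cH$, then one can take $m=0$.
\end{theorem}

\begin{proof}
Subtracting a fixed sequence from both $X$ and $Y$ only shifts the argument of the posterior. Clearly, (i) implies (ii). If (ii) holds, then Theorem \ref{thm:coset} provides the shift, and Theorem \ref{thm:nowhere}, applied to the shifted problem, gives (iv). No shift is needed when $X\in\cH$. Finally, (iv) implies (iii) by Theorem \ref{thm:entropy}, and (iii) implies (i) by Theorem \ref{thm:suff}.
\end{proof}

\begin{corollary}\label{cor:bounded}
If $\E e^{K|X|^2}<\infty$ for all $K$, in particular if $G$ is a bounded Borel map into $\cH$, then the problem is well posed in some data space.
\end{corollary}

\begin{proof}
By Markov's inequality, (\ref{eq:E}) holds with $F=\{0\}$.
\end{proof}

\begin{remark}
The instability in Theorem \ref{thm:nowhere} is visible in finite dimension. Let $\mu_n^y$ be the posterior given the first $n$ coordinates of $y$. By martingale convergence, $\mu^y_n(|G|\le\rho)\to\pi^y(|G|\le\rho)$ for a.e. $y$ and all $\rho\in\mathbb N$. Choose one such $y\in O$ and a large $\rho$, and then another such point from (\ref{eq:escape}). It follows that
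\[
\sup_{y,y'\in O}\ \sup_A\big|\mu_n^y(A)-\mu_n^{y'}(A)\big|\to1
\]
for every nonempty open set $O$, however small, in every data space.
\end{remark}

\section{Hilbert data spaces}\label{sec:hilbert}

White noise is usually placed in a Hilbert space, such as a Sobolev space of negative order. For a Hilbert data space, $\sum_k\|e_k\|^2=\E\|W\|^2<\infty$, so the embedding of $\cH$ is Hilbert--Schmidt. This restriction can destroy well-posedness even for a bounded signal with one parameter. The next example is related to the theorem of \cite{SU} that no Hilbert subspace of $C[0,1]$ carries the Wiener measure.

\begin{example}\label{ex:change}
Identify $\cH$ with $L^2(0,1)$ by any orthonormal basis. Let $U$ be uniform on $(0,1)$ and $G(u)=1_{(0,u)}$. By Corollary \ref{cor:bounded}, the problem is well posed in some data space. We show that, in any Hilbert data space, no version of the posterior is weakly continuous at any point. Put
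\[
f_N(v)=6\sum_{N<k\le N^2}\frac{\cos2\pi kv}{k},\qquad h_{N,s}=f_N'(\cdot-s)\in\cH .
\]
By orthogonality in $s$ and the Hilbert--Schmidt property,
\[
\int_0^1\|h_{N,s}\|^2ds=72\pi^2\sum_{N<k\le N^2}\left(\|\sin2\pi k\cdot\|^2+\|\cos2\pi k\cdot\|^2\right)\to0 .
\]
So, along a subsequence, $\|h_{N,s}\|\to0$ for a.e. $s\in(0,1)$.

For $\gamma$-a.e. $y$, the function $\ip{y}{G(\cdot)}$ agrees a.e. with a Brownian path, so the density of $\mu^y$ is bounded above and away from zero. Adding $h_{N,s}$ to $y$ multiplies this density by $e^{f_N(u-s)}$, up to normalization. If $|v|\le1/(6N^2)$, then all the cosines are at least $1/2$, and $f_N(v)\ge3\log(N/2)$. The integral of $e^{f_N}$ over these $v$ is thus at least $N/24$. If $\dist(v,\mathbb Z)\ge1/N$, then the partial sums of $\cos2\pi kv$ are bounded by $1/|\sin\pi v|\le N/2$, and summation by parts gives $|f_N(v)|\le3$. Hence,
\[
\mu^{y+h_{N,s}}\to\delta_s\quad\text{weakly}.
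\]
For fixed $s$, any version agrees with $\mu^{y+h_{N,s}}$ for all $N$ and a.e. $y$, and such $y$ are dense. Using two different values of $s$ proves the claim.
\end{example}

Recall that $\mathrm L$ is \emph{2-summing} if there is $C$ such that $\sum_i\|\mathrm Lh_i\|_{\cM}^2\le C$ for every finite family $\{h_i\}\subset\cH$ with
\begin{equation}\label{eq:bessel}
\sum_i\ip{h_i}{x}^2\le|x|^2\quad\text{for all }x\in\cH .
\end{equation}

\begin{theorem}\label{thm:hilbert}
Let $X\in\cH$. The posterior has a continuous version in some Hilbert data space if and only if $\mathrm L:\cH\to\cM$ is 2-summing. In that case, the problem is well posed in some Hilbert data space.
\end{theorem}

\begin{proof}
If $\mathrm L$ is 2-summing, then Pietsch's theorem \cite[Theorem 2.12]{DJT} gives a finite measure $\lambda$ on the unit ball of $\cH$ such that
\[
\|\mathrm Lh\|_{\cM}^2\le q(h)^2=\int\ip{h}{x}^2d\lambda(x).
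\]
Since $\E\,q((\Pi_n-\Pi_l)W)^2=\int|(\Pi_n-\Pi_l)x|^2d\lambda(x)\to0$, Lemma \ref{lem:space} applies.

Conversely, let a version be continuous in a Hilbert data space. By Theorem \ref{thm:coset}, it equals $\mu^h$ on $\cH$. So there is $\delta>0$ such that, for $h\in\cH$ with $\|h\|\le\delta$,
\[
\frac{Z(0)}{\sqrt{Z(h)Z(-h)}}=\int\sqrt{d\mu^h\,d\mu^{-h}}\ge\frac1{\sqrt2}.
\]
With $\bar x=\int G\,d\mu^0\in\cH$ and $f=\mathrm Lh-\ip{h}{\bar x}$, this reads
\[
\int e^fd\mu^0\int e^{-f}d\mu^0\le2 .
\]
Both factors are at least one, because $f$ has mean zero. Hence, $\int e^{|f|}d\mu^0\le4$ and $\|f\|_{\cM}\le2$. By homogeneity,
\[
\|\mathrm Lh\|_{\cM}\le\frac2\delta\|h\|+2\left|\ip{h}{\bar x}\right|,\qquad h\in\cH .
\]
Under (\ref{eq:bessel}), $\sum_i\|h_i\|^2\le\sum_k\|e_k\|^2$ and $\sum_i\ip{h_i}{\bar x}^2\le|\bar x|^2$, so $\mathrm L$ is 2-summing.
\end{proof}

\begin{corollary}\label{cor:logconcave}
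If $X$ has a log-concave distribution on $\cH$, then the problem is well posed in some Hilbert data space.
\end{corollary}

\begin{proof}
The distribution of $G$ under $\mu^0$ is proportional to $e^{-|x|^2/2}\nu$, so it is log-concave. By Borell's lemma \cite{Borell}, $\|\mathrm Lh\|_{\cM}\le C\|\mathrm Lh\|_{L^2(\mu^0)}$ with an absolute constant. Under (\ref{eq:bessel}), therefore, $\sum_i\|\mathrm Lh_i\|_{\cM}^2\le C^2\int|G|^2d\mu^0<\infty$.
\end{proof}

\section{Particular priors}\label{sec:priors}

In this section, $X\in\cH$. Thus every problem is either well posed in some data space, or it is \emph{ill posed}, by which we mean that the conclusion of Theorem \ref{thm:nowhere} holds.

\subsection{Hierarchical priors}

A Gaussian prior with a random amplitude, as in \cite{ABPS}, and a linear forward map lead to the signal $X=\sigma V$. Here $V$ is a centered Gaussian vector in $\cH$, and $\sigma>0$ is independent of $V$. Assume that the covariance of $V$ has infinitely many positive eigenvalues $\lambda_k$, and put
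\begin{gather*}
D(s)=\sum_k\frac{s^2\lambda_k}{1+s^2\lambda_k},\qquad I(s)=\sum_k\log\left(1+s^2\lambda_k\right),\\
p_j=P\left(2^j<\sigma\le2^{j+1}\right).
\end{gather*}

\begin{theorem}\label{thm:hier}
The problem with the signal $X=\sigma V$ is well posed in some data space if and only if
\begin{equation}\label{eq:hier}
\lim_{j\to\infty}\frac{I(2^j)+\log(1/p_j)}{D(2^j)}=\infty .
\end{equation}
If $ck^{-b}\le\lambda_k\le Ck^{-b}$ with $b>1$, then (\ref{eq:hier}) is equivalent to
\begin{equation}\label{eq:hier2}
\E\exp\big(K\sigma^{2/b}\big)<\infty\quad\text{for all }K>0 .
\end{equation}
\end{theorem}

\begin{proof}
Condition (\ref{eq:E}) is unchanged by restriction to a closed subspace carrying $X$ and by isometries. So we may assume that the $V_k\sim\mathcal N(0,\lambda_k)$ are independent, and verify condition (iii) of Theorem \ref{thm:main}. Integrating over $V$ coordinate by coordinate gives
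\[
Z(tW)=\E_\sigma\exp\Big(\frac{t^2}2S(\sigma)-\frac12I(\sigma)\Big),\qquad
S(s)=\sum_k\frac{s^2\lambda_k}{1+s^2\lambda_k}W_k^2,
\]
where $\E_\sigma$ averages over $\sigma$ only. The passage to infinitely many coordinates is justified because $\sum_k\lambda_kW_k^2<\infty$ a.s., so that, for fixed $\sigma$ and $W$, the truncated integrands are bounded in $L^2$.

The functions $S$, $I$, and $D$ are increasing, $S(2s)\le4S(s)$, and $I(2s)\le4I(s)$. Moreover, $\E S(s)=D(s)\to\infty$ and $\Var S(s)\le2D(s)$. Write $S_j,I_j,D_j$ for the values at $s=2^j$, and $B_j=I_j+\log(1/p_j)$. The contribution $T_j$ of $2^j<\sigma\le2^{j+1}$ to $Z(tW)$ satisfies
\[
\exp\big(t^2S_j/2-2B_j\big)\le T_j\le p_j\exp\big(2t^2S_j-I_j/2\big).
\]

If $B_j\le KD_j$ along a subsequence, then $Z(tW)=\infty$ a.s. for $t^2>4K$, since $S_j/D_j\to1$ in probability.

Suppose that (\ref{eq:hier}) holds. Choose $s_i$ with $D(s_i)=2^i$. By Chebyshev's inequality and the Borel--Cantelli lemma, a.s. $S(s_i)\le2D(s_i)$ for large $i$. By monotonicity, $S(s)\le4D(s)$ for large $s$. Thus, for large $j$, we have $2t^2S_j\le B_j/4$ and
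\[
T_j\le e^{-I_j/4}\le\left(4^j\lambda_1\right)^{-1/4}.
\]
This is summable, and bounded values of $\sigma$ contribute a finite amount. Hence, $Z(tW)<\infty$ a.s.

Finally, under the polynomial bounds, both $D(s)$ and $I(s)$ are of exact order $s^{2/b}$. So (\ref{eq:hier}) means that $2^{-2j/b}\log(1/p_j)\to\infty$, which is (\ref{eq:hier2}).
\end{proof}

For polynomially decaying eigenvalues, the problem is therefore ill posed when $\sigma^2$ is inverse gamma, and when $\sigma$ is half-Cauchy or log-normal, whatever the parameters. With exponential $\sigma$, it is ill posed exactly when $b\le2$. With half-normal $\sigma$, a suitable data space always exists.

\subsection{Gaussian priors and nonlinear maps}

The next theorem covers Lipschitz maps, continuous quadratic maps, and the map $u\mapsto e^u$ from $C[0,1]$ to $L^2(0,1)$.

\begin{theorem}\label{thm:gauss}
Let $\mu$ be a Gaussian measure on a separable Banach space $\cU$. Suppose that $G:\cU\to\cH$ satisfies
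\begin{equation}\label{eq:lip}
|G(u)-G(v)|\le C_0\left(1+\|u\|_{\cU}+|G(u)|\right)\|u-v\|_{\cU}
\end{equation}
whenever $\|u-v\|_{\cU}\le1$. Then the problem is well posed in some data space. For every $p>1$, the statement becomes false if $\|u\|_{\cU}$ in (\ref{eq:lip}) is replaced by $\|u\|_{\cU}^p$.
\end{theorem}

\begin{proof}
We may assume that $\mu$ is centered. Let $B$ be the unit ball of $\cU$ and $B_\mu$ the unit ball of the Cameron--Martin space of $\mu$. The number $N(\delta)$ of balls of radius $\delta$ in $\cU$ needed to cover $B_\mu$ satisfies $\log N(\delta)=o(\delta^{-2})$ as $\delta\to0$ \cite{Goodman}.

Fix $\eps>0$ and $0<\eta\le1/4$, and put $s=2r/\sqrt\eps$. Since $\mu(\eta B)>0$, the Gaussian isoperimetric inequality \cite{Bogachev} gives, for large $r$,
\[
1-\mu\left(\eta B+sB_\mu\right)\le e^{-s^2/4}=e^{-r^2/\eps}.
\]
The set $A=(\eta B+sB_\mu)\cap\{|G|\le r\}$ is covered by at most $N(\eta/s)=e^{o(r^2)}$ balls of radius $4\eta$ with centers in $A$. For $r\ge1$, each center $u$ satisfies $1+\|u\|_{\cU}+|G(u)|\le C_1r$, where $C_1$ does not depend on $\eta$ or $r$. Choose $\eta$ so that $4\eta C_0C_1\le\eps$. By (\ref{eq:lip}), the images of the centers form a set $F$ as required in (\ref{eq:E}).

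For the last statement, let $\cU=\mathbb R\times\cH$ and $G(a,v)=|a|^pv$, with independent $a\sim\mathcal N(0,1)$ and $v_k\sim\mathcal N(0,k^{-p})$. The modified bound holds. Theorem \ref{thm:hier} applies with $b=p$ and $\sigma^{2/b}=a^2$, and (\ref{eq:hier2}) fails.
\end{proof}

\subsection{Heavy-tailed and adaptive priors}

We will use a simple test. Suppose that, for some $K$ and infinitely many $N$, with $r=\sqrt{\log N}$, the ball $\{|x|\le r\}$ contains Borel sets $A_1,\dots,A_N$ such that
\begin{equation}\label{eq:test}
\nu(A_k)\ge N^{-K},\qquad\dist(A_k,A_l)\ge r/5\quad\text{for }k\ne l .
\end{equation}
Then (\ref{eq:E}) fails. Indeed, if $\eps<\min\{1/10,1/K\}$, then a ball of radius $\eps r$ meets at most one $A_k$. So $e^{\eps r^2}<N$ such balls miss some $A_k$, which has measure larger than $e^{-r^2/\eps}$.

\begin{theorem}\label{thm:series}
Let $X=(\sigma_k\zeta_k)_k\in\cH$, where $\sigma_1\ge\sigma_2\ge\cdots>0$, and the $\zeta_k$ are independent and identically distributed. Assume that, for some $\alpha>0$ and all large $s$,
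\[
cs^{-\alpha}\le P\left(s<|\zeta_1|\le2s\right)\le Cs^{-\alpha}.
\]
Then the problem is well posed in some data space if and only if $k^p\sigma_k\to0$ for every $p>0$.
\end{theorem}

\begin{proof}
Suppose that the decay condition fails. Then $\sigma_N\ge N^{-p}$ for some $p$ and infinitely many $N$. Choose $\rho$ with $P(|X|\le\rho)\ge1/2$, let $r=\sqrt{\log N}$, and put
\[
A_k=\left\{x:\ r/4<|x_k|\le r/2,\ |x-x_ke_k|\le\rho\right\},\qquad k\le N .
\]
By independence, $\nu(A_k)\ge c(\sigma_N/r)^\alpha$. So (\ref{eq:test}) holds when $N$ is large.

Conversely, assume the decay condition, and let $t\ge1$. Splitting at $|X_k|=\sqrt{\sigma_k}$ gives
\[
z_k(v)=\E e^{vX_k-X_k^2/2}\le e^{|v|\sqrt{\sigma_k}}+C\sigma_k^{\alpha/2}e^{v^2/2},\qquad v\in\mathbb R .
\]
The power $\theta=1/(2t^2)$ is subadditive, so
\[
\E\,z_k(tW_k)^\theta\le1+C\big(\sigma_k^{1/2}+\sigma_k^{\alpha\theta/2}\big).
\]
By two applications of Fatou's lemma,
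\[
\E\,Z(tW)^\theta\le\liminf_{n\to\infty}\prod_{k\le n}\E\,z_k(tW_k)^\theta<\infty .
\]
Theorems \ref{thm:entropy} and \ref{thm:main} complete the proof.
\end{proof}

This includes Cauchy and other stable series priors of the type studied in \cite{Sullivan}, when they are observed through a diagonal operator. Polynomially decaying scales make the problem ill posed, while the scales $\sigma_k=e^{-(\log k)^2}$ of \cite{AC} do not. Stable processes, which underlie the edge-preserving priors of \cite{MRHL}, fail the same test.

\begin{example}\label{ex:levy}
Let $X\in\cH=L^2(0,1)$ be a symmetric $\alpha$-stable L\'evy process, $0<\alpha<2$. Split it into the jumps of absolute size larger than one and an independent remainder, which is uniformly bounded by some $\rho$ with probability at least $1/2$. Divide $(0,1)$ into $N$ equal intervals $J_k$, and put $r=\sqrt{\log N}$ and $a=r\sqrt N/2$.

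With probability at least $c(a^{-1-\alpha}/N)^2$, the remainder is bounded by $\rho$ and there are exactly two large jumps: one of size in $[a,a+1]$ in the first quarter of $J_k$, and one of size in $[-a-1,-a]$ in its last quarter. For large $N$, the path then belongs to
\[
A_k=\left\{x:\ r/3\le|x1_{J_k}|\le2r/3,\ |x-x1_{J_k}|\le\rho+1\right\}.
\]
These sets satisfy (\ref{eq:test}), so the problem is ill posed.
\end{example}

Ill-posedness need not mean that a prior is statistically poor. At a fixed noise level, the minimax error over the ellipsoid $\sum_kk^{2\beta}x_k^2\le\rho^2$ grows like $\rho^{1/(2\beta+1)}$. A posterior that attains this order for all radii at once cannot be stable.

\begin{corollary}\label{cor:adapt}
Let $X\in\cH$ and $\beta>0$. Suppose that there is $C$ such that
\[
\E\,\mu^{x+W}\big(|G-x|\le C\rho^{1/(2\beta+1)}\big)\ge\tfrac12
\]
whenever $\rho\ge1$ and $\sum_kk^{2\beta}x_k^2\le\rho^2$. Then the problem is ill posed.
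\end{corollary}

\begin{proof}
Otherwise, some version $\pi^y$ is continuous in a data space $\cX$. Let $W'$ be an independent copy of $W$, and $x^{(n)}=t(\Pi_{2n}-\Pi_n)W'$. With probability tending to one, $t\sqrt n/2\le|x^{(n)}|\le2t\sqrt n$, and we can take $\rho=2t\sqrt n\,(2n)^\beta$. For a sufficiently large fixed $t$,
\[
C\rho^{1/(2\beta+1)}\le2Ct^{1/(2\beta+1)}\sqrt n\le t\sqrt n/4 .
\]
Hence, $\liminf_n\E\,\pi^{x^{(n)}+W}(|G|\ge t\sqrt n/4)\ge1/2$. But $x^{(n)}\to0$ in $\cX$ a.s., so $\pi^{x^{(n)}+W}\to\pi^W$ in total variation, and these expectations tend to zero.
\end{proof}

\begin{remark}
Consider the setting of \cite{KM}: a fully observed Gaussian state with covariance $\mathrm P$, and an injective noise covariance $\mathrm R$, now not required to commute with $\mathrm P$. A shift of the signal lies in $\cH$ exactly when $\sum_k\Var X_k<\infty$, that is, when $\mathrm R^{-1/2}\mathrm P^{1/2}$ is a Hilbert--Schmidt operator. By Theorem \ref{thm:coset} and Corollary \ref{cor:logconcave}, this condition is necessary and sufficient for well-posedness in some data space. It is the trace condition obtained in \cite{APSS} for almost sure absolute continuity of the posterior. If $\mathrm R$ has positive lower bound, then the condition holds, and the posterior of \cite{KM} is the restriction to $\cH$ of a continuous version of the posterior of \cite{APSS}. For general priors, a positive lower bound on $\mathrm R$ still defines both posteriors, but they are joined by continuity in some data space only under (\ref{eq:E}).

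We have not considered nonseparable data norms. Nor have we characterized weak continuity when no shift of the signal lies in $\cH$. In that case, Hellinger continuity is impossible, but weak continuity may hold, as it does for $\mathrm P=\mathrm R$.
\end{remark}

\end{document}
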